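# SPRT-based Best Arm Identification Needs Half of the Union Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The top-two sequential probability ratio test (TT-SPRT) stops once the generalized log-likelihood ratio between its top arm and its challenger exceeds a threshold. The standard thresholds are valid under every arm selection rule. They rest on a union bound over the $K-1$ wrong answers, and their leading term is $\log(K/\delta)$. This paper asks what threshold TT-SPRT needs under its own selection rule. For Gaussian bandits, the answer to first order is
$$\max\Big\{\log\frac1\delta,\ \frac12\log\frac K\delta\Big\}.$$
A threshold with this leading term keeps the error probability below $\delta$ on every instance, under every rule that pulls the empirical leader with probability at least a fixed $\beta>0$. Conversely, TT-SPRT loses this guarantee if the leading term is reduced by any constant factor. Hence, to first order, no correction for the number of arms is needed when $K\le1/\delta$. When $K\ge1/\delta$, the standard threshold is twice the necessary one, and lowering it halves the stopping time on well-separated instances.

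## 1 Introduction

In fixed-confidence best arm identification (BAI), a learner samples $K$ arms sequentially and must name the one with the largest mean, with error probability at most $\delta$. Since the work of Garivier and Kaufmann [2], most asymptotically optimal algorithms have shared one stopping rule. They stop when the generalized log-likelihood ratio (GLLR) between the empirical leader and every other arm exceeds a threshold.

Top-two algorithms [3, 4] pair this test with an inexpensive selection rule, which pulls a leader with probability $\beta$ and a challenger otherwise. In the TT-SPRT algorithm of Mukherjee and Tajer [1], the leader has the largest sample mean and the challenger minimizes the GLLR against it. Jourdan et al. [5] study the same rule under the name EB-TC.

In this literature, correctness is proved without reference to the selection rule. The smallest Gaussian thresholds known to us come from the mixture martingales of Kaufmann and Koolen [6], and they are the ones adopted in [1]. They have the form $\log((K-1)/\delta)$ plus iterated logarithms. De Heide [7] has recently explained how the factor $K-1$ relates to familywise error control, without claiming that it is sharp. Experiments often drop the factor and use $\log((1+\log n)/\delta)$ at time $n$, as in [8]. It is pointed out in [1] that this choice has no theoretical support.

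This paper determines how much of the union bound TT-SPRT needs. Define
$$L(K,\delta)\triangleq\max\Big\{\log\frac1\delta,\ \frac12\log\frac K\delta\Big\}.\tag{1}$$
For Gaussian rewards, we show that a threshold with leading term $L(K,\delta)$ is sufficient (Theorem 1) and that this leading term is necessary (Theorem 2). Informally, the worst-case error probability at threshold $c$ behaves on the logarithmic scale like $e^{-c}+Ke^{-2c}$, whereas the union bound gives $Ke^{-c}$. Theorem 3 converts the smaller threshold into a smaller stopping time. Neither the selection rule nor the test statistic is modified, and no condition is placed on the sample counts at stopping.

The coefficient $1/2$ has a simple source. An overestimated arm cannot wait while its competitors are sampled, because the leader keeps being pulled. So if many arms are each to have a chance of causing an error, those still waiting must look bad enough not to prevent stopping. The eventual wrong winner then needs two deviations, one downward and one upward, each of probability about $e^{-c}$.

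The closest earlier results concern a single look at a non-adaptive sample. Gutmann and Maymin [9] showed that comparing the winner with the runner-up then needs no multiplicity correction. This was extended to certain exponential families in [10] and to unequal Gaussian variances in [11, 12]. These results do not cover adaptive sampling, and Theorem 2 shows that their conclusion fails for TT-SPRT. We borrow their idea of conditioning on a selection event. Our other tools are peeling, as in [13], and the analysis of greedy rules through boundary crossings of pre-drawn reward sequences, as in [14].

A separate line of work, including [13, 15, 16], reduces the dependence on $K$ by designing different stopping rules and algorithms. Its guarantees hold up to constant factors and can be of smaller order in $K$ than the stopping time of TT-SPRT. Our subject is the sharp calibration of the standard GLLR test.

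## 2 BAI in Gaussian Bandits

There are $K\ge2$ arms. Arm $i$ has Gaussian rewards with unknown mean $\mu_i$ and a known common variance, which we scale to $1$. The best arm $a^\star$ is unique, and $\Delta_i\triangleq\mu_{a^\star}-\mu_i$. Suboptimal arms may have equal means.

The successive rewards of arm $i$ are $X_{i,1},X_{i,2},\dots$, and $\bar X_i(t)$ is the average of the first $t$ of them. In round $n$ the learner pulls arm $A_n$, and the first $K$ rounds pull each arm once. We write $\mathcal F_n$ for the history after round $n$, $T_{n,i}$ for the number of pulls of arm $i$ (its *count*), and $\mu_{n,i}\triangleq\bar X_i(T_{n,i})$. The learner stops at time $\tau$ and outputs $\hat A_\tau$. In the analysis, the selection rule keeps running after $\tau$.

**Definition 1 ($\delta$-correctness).** An algorithm is $\delta$-correct if $\mathbb P_{\boldsymbol\mu}(\tau<\infty,\ \hat A_\tau\ne a^\star)<\delta$ for every instance $\boldsymbol\mu$.

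A $\delta$-correct algorithm that stops almost surely is $\delta$-PAC in the sense of [1].

## 3 TT-SPRT and $\beta$-Leader Rules

**Test Statistic.** For $n\ge K$, let
$$Z_n(i,j)\triangleq\frac{\mu_{n,i}-\mu_{n,j}}{\sqrt{1/T_{n,i}+1/T_{n,j}}}.$$
The leader is $a_n^1\triangleq\arg\max_i\mu_{n,i}$, and the challenger is $a_n^2\triangleq\arg\min_{j\ne a_n^1}Z_n(a_n^1,j)$. Ties have probability zero. With $Z_n\triangleq Z_n(a_n^1,a_n^2)$, the GLLR between these two arms is $\Lambda_n=Z_n^2/2$.

**Arm Selection Rule.** Fix $\beta\in(0,1)$. At each time $n\ge K$, TT-SPRT tosses an independent coin. It sets $A_{n+1}=a_n^1$ with probability $\beta$ and $A_{n+1}=a_n^2$ otherwise. This is the rule given in [1] for Gaussian bandits, which has no forced exploration. Our upper bound holds for a larger class.

**Definition 2 ($\beta$-leader rule).** A selection rule is a $\beta$-leader rule if $\mathbb P(A_{n+1}=a_n^1\mid\mathcal F_n)\ge\beta$ for all $n\ge K$.

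The remaining probability may be used in any way, for example on the penalized challenger of [5] or on exploration.

**Stopping Rule.** Given deterministic thresholds $(c_n)$, set
$$\tau\triangleq\inf\{n\ge K:\Lambda_n>c_n\},\qquad\hat A_\tau\triangleq a_\tau^1.\tag{2}$$

## 4 Main Results

Section 4.1 gives the new threshold, and Section 4.2 shows that its leading term cannot be lowered. Section 4.3 quantifies the resulting saving in samples.

### 4.1 A Sufficient Threshold

Define the *rebound* of the leader by
$$R_n\triangleq\max_{1\le t\le T_{n,a_n^1}}\sqrt t\,\big(\mu_{n,a_n^1}-\bar X_{a_n^1}(t)\big).$$
It measures how far the leader stands above its own earlier sample means, and it is used only in the analysis. The next three lemmas concern a fixed horizon $N\ge K$ and a fixed $\delta\in(0,1)$. We write
$$H\triangleq\log(8N/\delta)>e,\qquad g\triangleq\sqrt{\log H}>1,\qquad B\triangleq128/\beta,\qquad\alpha\triangleq2\sqrt B+8g.$$

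First, an error accompanied by a large rebound has twice the usual exponent.

**Lemma 1 (Errors with a Rebound).** Under any selection rule and for any $v\ge0$,
$$\mathbb P\big(\exists n\in[K,N]:\ a_n^1\ne a^\star,\ Z_n+R_n\ge2v+16g\big)\le Ke^{-v^2}.$$

*Proof.* See Appendix B. ∎

Next, the leader cannot stay overestimated for long before a time at which all other arms look clearly worse. This is the only place where Definition 2 is used. Given a level $y$, call arm $i$ *settled* at count $t$ if $\bar X_i(t)\le y-\alpha/\sqrt t$.

**Lemma 2 (Duration of Overestimation).** Fix $d\in(0,1]$ and $y\ge\mu_{a^\star}+d$, and let $\ell\triangleq1600H/(\beta d^2)$. Under a $\beta$-leader rule, the following holds with probability at least $1-e^{-4H}$. Whenever $K\le n'\le n-\ell$, $n\le N$, and at most one arm is not settled at time $n$, there is a time in $[n',n]$ at which all sample means are at most $y$.

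*Proof.* See Appendix C. ∎

As a consequence, errors without a large rebound need no union bound over the arms.

**Lemma 3 (Errors without a Rebound).** There is a constant $C'_\beta\ge16$, depending only on $\beta$, such that under any $\beta$-leader rule and for any $v\ge\sqrt{2\log(1/\delta)}$,
$$\mathbb P\big(\exists n\in[K,N]:\ a_n^1\ne a^\star,\ R_n\le v,\ Z_n\ge v+C'_\beta g\big)\le\delta.$$

*Proof.* See Appendix D. ∎

Lemmas 1 and 3 together give the main result.

**Theorem 1 ($\delta$-correctness).** There is a constant $C_\beta$, depending only on $\beta$, with the following property. For all $K\ge2$ and $\delta\in(0,1)$, the stopping rule (2) with
$$c_n=\frac12\Big(\sqrt{2L(K,\delta)}+C_\beta\sqrt{\log\log(8n/\delta)}\Big)^2\tag{3}$$
is $\delta$-correct under every $\beta$-leader rule.

*Proof.* See Appendix E. ∎

The threshold (3) grows like $\log\log n$, so the algorithm stops whenever $\Lambda_n$ grows linearly. For TT-SPRT this holds almost surely when the means are distinct [1, 5].

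### 4.2 Necessity of the Threshold for TT-SPRT

The remaining results concern sequences of problems in which $\beta$ is fixed, while $K$, $\delta$, the thresholds and the instance may vary.

**Definition 3 (Level and Separation).** The thresholds have *level* $c$ if $c\to\infty$ and $\max_{K\le n\le K^2}|c_n/c-1|\to0$. The instances are *separated* if all gaps $\Delta_i$, $i\ne a^\star$, lie in $[\Delta,2\Delta]$, where $3\le\Delta=o(\sqrt c)$. We write $p_\Delta\triangleq1-2e^{-\Delta^2/8}$.

As $K/\delta\to\infty$, the threshold (3) has level $L(K,\delta)$, and the Gaussian threshold of [1] has level $\log(K/\delta)$. Separated instances may have distinct means.

**Theorem 2 (Error Probability – Lower Bound).** Run TT-SPRT with thresholds of level $c$, and fix $\epsilon\in(0,1)$.

1. There are instances on which the error probability is at least $e^{-(1+o(1))c}$.
2. If $c\le(1-\epsilon)\log K$, then on all separated instances the error probability is at least
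$$\big(p_\Delta-o(1)\big)\frac{u}{1+u},\qquad\text{where }u\triangleq Ke^{-(2+\epsilon)c}.$$
3. If $\delta\le1/2$ and $c\le(1-\epsilon)L(K,\delta)$, then TT-SPRT is eventually not $\delta$-correct.

*Proof.* See Appendix F. ∎

For fixed $\delta$ and $K\to\infty$, the heuristic threshold $\log((1+\log n)/\delta)$ has level $\log\log K$. By part 2, it makes TT-SPRT err with probability tending to one on separated instances with $\Delta\to\infty$. Adding a fixed multiple of $\log\log n$ does not help.

Theorem 1 is false without an assumption on the selection rule. To see this, take means in $[-1,0]$ and let $K\to\infty$. After round $K$, pull every arm other than $a_K^1$ another $K-1$ times. With probability tending to one, $a_K^1$ is suboptimal and its single reward is $(1+o(1))\sqrt{2\log K}$. Moreover, the best arm never leads, and every other arm ends with sample mean at most $o(1)$. Then $\Lambda_n\ge(1-o(1))\log K$ at a time $n\le K^2$, so every level $c\le(1-\epsilon)\log K$ produces an error. Thus no analysis that ignores the selection rule can yield (3).

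### 4.3 Sample Complexity

**Theorem 3 (Sample Complexity).** Run TT-SPRT on separated instances with thresholds of level $c=o(K)$, and let
$$n^\star\triangleq\frac{2c}{1-\beta}\sum_{i\ne a^\star}\Delta_i^{-2}.$$
For each fixed $\epsilon>0$, with probability at least $p_\Delta-o(1)$, we have $\tau\le(1+\epsilon)n^\star$, and either $\hat A_\tau\ne a^\star$ or $\tau\ge(1-\epsilon)n^\star$.

*Proof.* Apply Lemma 6 of Appendix A twice, with $z$ equal to the maximum and to the minimum of $\sqrt{2c_n}$ over $K\le n\le K^2$. This range of $n$ suffices because $n^\star=o(K^2)$. ∎

In particular, let $\delta\to0$, $K\ge1/\delta$ and $\Delta\to\infty$ on separated instances. Then the stopping time under (3), divided by the stopping time under the threshold of [1], tends to $1/2$ in probability.

## 5 Conclusions

For Gaussian bandits, the threshold needed by TT-SPRT has leading term $\max\{\log(1/\delta),\frac12\log(K/\delta)\}$. Sufficiency uses only the fact that the leader is pulled at a constant rate. Necessity comes from arms that start with a very low reward and are revisited shortly before stopping.

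We have not optimized $C_\beta$, so the improvement over existing thresholds is asymptotic. The results do not cover other exponential families. They also do not cover the forced-exploration variant in [1], which suspends the sampling of the leader during exploration.

## Appendix A: Relevant Lemmas

In all appendices, $a^\star=1$ and rewards are measured from $\mu_1$, so that $\mu_1=0$. A *standard walk* is a random walk started at $0$ with independent $\mathcal N(0,1)$ increments. The processes $\xi_i(t)\triangleq t(\bar X_i(t)-\mu_i)$ are independent standard walks. Given the history at any stopping time, the unused rewards are independent and keep their original laws. We use three standard facts.

- **(F1)** If $f$ is a $\kappa$-Lipschitz function of a standard Gaussian vector, then $\mathbb P(f\ge\mathbb Ef+u)\le e^{-u^2/(2\kappa^2)}$ for $u\ge0$ [17, Theorem 5.6].
- **(F2)** A nonnegative supermartingale started at $1$ reaches $e^u$ with probability at most $e^{-u}$ (Ville's inequality). For a standard walk $\xi$ and $d,u>0$, this gives $\mathbb P(\exists s\ge u:\xi(s)\ge ds)\le e^{-ud^2/2}$.
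- **(F3)** The law of $\mathcal N(m,1)$ conditioned to exceed $a$ is stochastically increasing in both $m$ and $a$, by monotonicity of the likelihood ratio.

**Lemma 4.** Let $\xi,\xi'$ be independent standard walks, and set $\|\xi\|\triangleq\max_{1\le s\le N}|\xi(s)|/\sqrt s$. Then $\mathbb E\|\xi\|\le4g$ and $\mathbb P(\|\xi\|\ge4g)\le1/2$. Furthermore, for $u\ge0$,
$$\mathbb P\Big(\sqrt{\|\xi\|^2+\|\xi'\|^2}\ge6g+u\Big)\le e^{-u^2/2}.$$

*Proof.* On a block $2^k\le s<2^{k+1}$, the maximal inequality bounds the probability that $|\xi(s)|\ge u\sqrt s$ for some $s$ by $2e^{-u^2/4}$. At most $3H/2$ blocks meet $[1,N]$, so $\mathbb P(\|\xi\|\ge u)\le3He^{-u^2/4}$. At $u=4g$, this is $3H^{-3}<1/2$. Integrating the tail gives $\mathbb E\|\xi\|^2\le4\log(3H)+4\le13g^2$. Finally, $\sqrt{\|\xi\|^2+\|\xi'\|^2}$ is a $1$-Lipschitz function of the increments with mean at most $\sqrt{26}\,g$, so (F1) applies. ∎

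Say that arm $i$ *is at* the pair $(i,t)$ when its count is $t$. Let $\beta_0\triangleq\min\{\beta,1-\beta\}$.

**Lemma 5.** Let $\mathcal P$ be a random set of pairs, where membership of $(i,t)$ is determined by $X_{i,1},\dots,X_{i,t}$. Under TT-SPRT, the expected number of times at which the leader or the challenger is at a pair in $\mathcal P$ is at most $\mathbb E|\mathcal P|/\beta_0$.

*Proof.* At each such time, an arm at a pair in $\mathcal P$ is pulled with conditional probability at least $\beta_0$. Each pair is used by at most one pull. ∎

Let $\mathcal G$ be the event that $|\bar X_1(t)|<\Delta/2$ for all $t\ge1$. By (F2), $\mathbb P(\mathcal G)\ge p_\Delta$.

**Lemma 6.** Let $z\to\infty$ with $z^2=o(K)$, and let all gaps lie in $[\Delta,2\Delta]$ with $3\le\Delta=o(z)$. Under TT-SPRT, define
$$\nu\triangleq\inf\{n\ge K:a_n^1=1,\ Z_n>z\},\qquad n_z\triangleq\frac{z^2}{1-\beta}\sum_{i\ne1}\Delta_i^{-2}.$$
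Then $\mathbb P(\mathcal G\cap\{|\nu/n_z-1|>\epsilon\})\to0$ for every $\epsilon>0$.

*Proof.* Fix a small $\epsilon>0$. All statements below hold on $\mathcal G$, outside events of vanishing probability. Since $n_z$ is of order $Kz^2/\Delta^2$, we have $K=o(n_z)$. Set $t_0\triangleq n_z/\sqrt K$, so that $1/t_0=o(\Delta^2/z^2)$. By (F2), $|\bar X_1(t)|\le\epsilon\Delta$ for all $t\ge t_0$.

Let $\mathcal P$ consist of the pairs $(1,t)$ with $t<t_0$ and the pairs $(i,t)$ with $i\ne1$ and $|\bar X_i(t)+\Delta_i|>\epsilon\Delta$. Then $\mathbb E|\mathcal P|\le t_0+4K/(\epsilon\Delta)^2=o(n_z)$. Call a time *irregular* if the leader or the challenger is at a pair in $\mathcal P$, and *regular* otherwise. By Lemma 5 and Markov's inequality, there are $o(n_z)$ irregular times. At a regular time, the leader is arm $1$ and its count is at least $t_0$.

*Upper bound.* Consider a regular time $n<\nu$ whose challenger $i$ has count $t$. Then
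$$(1-2\epsilon)\Delta_i\le z\sqrt{1/t+1/t_0},$$
so $t\le(1-3\epsilon)^{-2}z^2/\Delta_i^2$. Hence at most $(1-3\epsilon)^{-2}(1-\beta)n_z+o(n_z)$ challenger pulls occur up to time $\nu$. The law of large numbers for the coin tosses gives $\nu\le(1-4\epsilon)^{-2}n_z$.

*Lower bound.* The expected number of arms with $\xi_i(t)\le-\epsilon z\sqrt t$ for some $t\le z^2/\Delta^2$ is at most $Kz^2e^{-\epsilon^2z^2/2}=o(K)$. For every other arm $i\ne1$, the inequality $Z_\nu(1,i)>z$ implies
$$T_{\nu,i}\ge\frac{(1-\epsilon)^2z^2}{(\Delta_i+\mu_{\nu,1}^+)^2}.\tag{4}$$
Since $\mu_{\nu,1}<\Delta/2$, summing (4) shows that $\nu$ is at least a constant multiple of $n_z$. Some time before $\nu$ is therefore regular, so $T_{\nu,1}\ge t_0$ and $\mu_{\nu,1}\le\epsilon\Delta$. Summing (4) again gives
$$\sum_{i\ne1}T_{\nu,i}\ge(1-4\epsilon-o(1))(1-\beta)n_z.$$
All but $o(n_z)$ of these pulls are challenger pulls. Hence $\nu\ge(1-5\epsilon)n_z$. ∎

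## Appendix B: Proof of Lemma 1

For $j\ne1$, define
$$F_j\triangleq\max_{\substack{1\le t\le m\le N\\1\le s\le N}}\left[\frac{\xi_j(m)/m-\xi_1(s)/s}{\sqrt{1/m+1/s}}+\sqrt t\Big(\frac{\xi_j(m)}m-\frac{\xi_j(t)}t\Big)\right].$$
Since $\mu_j<0$, we have $Z_n+R_n\le F_j$ whenever $a_n^1=j$ and $n\le N$.

The two terms in the brackets have variances $1$ and $1-t/m$. They are uncorrelated, because $\operatorname{Cov}(\xi_j(m)/m,\ \xi_j(t)/t)=1/m$ for all $t\le m$. Thus $F_j$ is a maximum of linear forms of norm at most $\sqrt2$ in the increments, and so it is $\sqrt2$-Lipschitz.

Also $F_j\le3\|\xi_j\|+\|\xi_1\|$, so $\mathbb EF_j\le16g$ by Lemma 4. By (F1), $\mathbb P(F_j\ge16g+2v)\le e^{-v^2}$. A union bound over $j$ completes the proof. ∎

## Appendix C: Proof of Lemma 2

We compare the number of pulls that an arm can absorb while above $y$ with the number it needs to become settled. Set
$$Y_i(t)\triangleq t(\bar X_i(t)-y),\qquad Y_i(0)\triangleq0,\qquad d_i\triangleq\min\{y-\mu_i,\sqrt B\}\ge d.$$

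Fix $\rho\in\{0\}\cup\{K,\dots,N\}$, and work on the $\mathcal F_\rho$-measurable event that $Y_i(T_{\rho,i})\le0$ for all $i$. Arm $i$ is *activated* by its first pull after time $\rho$ that brings it to a count $t$ with $Y_i(t)>-\frac\alpha2\sqrt t$. For this $t$, define two quantities from the entire reward sequence of the arm.

- $V_i$ is the number of counts $s\ge t$ with $Y_i(s)>0$.
- $W_i$ equals $B/d_i^2$ if the arm is not settled at any count $t+s$ with $0\le s<B/d_i^2$ and $s\le N$. Otherwise $W_i=0$.

**Step 1. A single activation.** Condition on the past and on the event that the current pull activates arm $i$. Before this pull, $Y_i(t-1)\le0$. Thus $Y_i(t)$ is a unit-variance Gaussian with mean at most $-d_i$, conditioned to exceed $-\frac\alpha2\sqrt t\le-d_i$. By (F3), the process $(Y_i(t-1+s))_{s\ge1}$ is stochastically dominated by $(\xi(s)-d_is)_{s\ge1}$, where $\xi$ is a standard walk conditioned on $\xi(1)>0$. Then (F2) gives
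$$\mathbb P(V_i>u)\le2e^{-ud_i^2/2}\qquad(u\ge0).\tag{5}$$

The arm is not settled at count $t$. Suppose it is settled at count $t+s$, where $1\le s<B/d_i^2$ and $s\le N$. Then $d_i<\sqrt B$, so $d_i=y-\mu_i$. The standard walk $\xi'(s)\triangleq\xi_i(t+s)-\xi_i(t)$ satisfies
$$\xi'(s)\le d_is-\alpha\sqrt{t+s}+\tfrac\alpha2\sqrt t\le\big(\sqrt B-\tfrac\alpha2\big)\sqrt s=-4g\sqrt s.$$
Lemma 4 therefore gives
$$\mathbb P(W_i=B/d_i^2)\ge1/2.\tag{6}$$

Let $\lambda\triangleq d^2/64$. From (5), (6) and the inequality $e^{-u}\le1-u/2$ on $[0,1]$,
$$\mathbb Ee^{2\lambda V_i}\le1+\frac{4\lambda}{d_i^2/2-2\lambda}\le1+\frac{16\lambda}{d_i^2},\qquad\mathbb Ee^{-\lambda\beta W_i/2}\le\frac12+\frac12e^{-64\lambda/d_i^2}\le1-\frac{16\lambda}{d_i^2}.$$
The Cauchy–Schwarz inequality yields $\mathbb E\exp(\lambda(V_i-\beta W_i/4))\le1$.

**Step 2. All activations.** Enlarge the filtration by revealing the entire reward sequence of each arm when it is activated. The learner does not see this information, and the unused rewards of the arms not yet activated keep their law. By Step 1, the product of $\exp(\lambda(V_i-\beta W_i/4))$ over the arms activated by time $n$ is a supermartingale in this filtration.

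Apply (F2) with $u=6H$, and take a union bound over the at most $N$ values of $\rho$. Outside an event of probability $e^{-5H}$, for every $\rho$ satisfying the condition above and every $n$,
$$\sum_{i\text{ activated by time }n}\Big(V_i-\frac\beta4W_i\Big)\le\frac{384H}{d^2}.\tag{7}$$

By Definition 2 and the Chernoff bound, a given window of $\ell'\ge\ell$ rounds after round $K$ contains fewer than $\beta\ell'/2$ pulls of the leader with probability at most $e^{-\beta\ell'/8}\le e^{-200H}$. Outside another event of probability $e^{-5H}$, no such window exists up to time $N$. Exclude both events. Their total probability is at most $e^{-4H}$.

**Step 3. Conclusion.** Suppose that $n'$ and $n$ violate the lemma. Let $\rho$ be the last time in $[K,n']$ at which all sample means are at most $y$, or $\rho=0$ if there is none. Set $\rho'\triangleq\max\{\rho+1,K\}$ and $\ell'\triangleq n-\rho'\ge\ell$. The sample mean of the leader exceeds $y$ throughout $[\rho',n]$.

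Each pull of the leader in rounds $\rho'+1,\dots,n$ is made from a different pair $(i,s)$, where arm $i$ is already activated and $Y_i(s)>0$. Hence $\sum_iV_i\ge\beta\ell'/2$.

An activated arm that is settled at time $n$ has received at least $W_i$ pulls after its activating pull, all of them in rounds $\rho'+1,\dots,n$. At most one arm is not settled, so $\sum_iW_i\le\ell'+B/d^2$.

Substituting both bounds in (7) gives $\beta\ell'/4\le(384H+32)/d^2$. Since $H>2$, this contradicts $\ell'\ge\ell$. ∎

## Appendix D: Proof of Lemma 3

Let $Q\triangleq\lceil4+6400H^2/\beta\rceil$. Choose $C_0\ge2$, depending only on $\beta$, such that
$$96H^2Q\,H^{-C_0^2/2}\le1/4\qquad\text{for all }H\ge e.\tag{8}$$
Set $w\triangleq v+(C_0+7)g$ and $C'_\beta\triangleq C_0+15+2\sqrt B$. Call $n\in[K,N]$ *bad* if $a_n^1\ne1$, $R_n\le w$ and $Z_n\ge w+\alpha$. It suffices to show that a bad time exists with probability at most $\delta$. We will confine the leader at a bad time to one of $O(H^2)$ random sets, each containing at most $Q$ arms.

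**Step 1. Discretization.** The event $\max_i\|\xi_i\|>3\sqrt H$ has probability at most $2KNe^{-9H/2}\le\delta/4$. By Lemma 4, the event $\|\xi_1\|\ge w$ has probability at most $e^{-(v+2)^2/2}\le\delta/4$. Exclude both events.

Let $n$ be bad, and let its leader $j$ have count $m$ and sample mean $x$. Applying the Cauchy–Schwarz inequality to $Z_n(j,1)$ gives
$$w^2\le m(x^+)^2+\|\xi_1\|^2.\tag{9}$$
Hence $0<x\le\mu_j+3\sqrt{H/m}$.

Let $M$ be the power of two with $m\le M<2m$, and let $d\triangleq M^{-1/2}$. Then $x\le5d\sqrt H$ and $\mu_j\ge-5d\sqrt H$. Let $x'\triangleq d\lfloor x/d\rfloor$, and let $y$ be the smallest positive multiple of $d$ with $y\ge x-w/\sqrt m$. The triple $(M,x',y)$ belongs to a deterministic family of size at most $\frac32H(5\sqrt H+1)^2\le48H^2$, whose members satisfy
$$0\le x'\le5d\sqrt H,\qquad y\ge d,\qquad x'-w\le y.\tag{10}$$

Every arm $i\ne j$, with count $t$ at time $n$, satisfies $\bar X_i(t)\le x-(w+\alpha)\sqrt{1/m+1/t}$. Since $x-x'\le1/\sqrt m$, this implies
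$$\bar X_i(t)\le y-\frac\alpha{\sqrt t}\qquad\text{and}\qquad\bar X_i(t)\le x'-\frac{w+\alpha-1}{\sqrt t}.\tag{11}$$
The first inequality says that the arm is settled. When the second holds, we call the arm *dismissed* at count $t$. From now on, fix one triple and consider only bad times $n$ that produce it.

**Step 2. A small set of candidates.** For $k\ge K$, define
$$U_k\triangleq\big\{i\ne1:\ \mu_i\ge-5d\sqrt H,\ \ \bar X_i(t)\ge x'-w/\sqrt t\ \text{ for all }t\le T_{k,i}\big\}.$$
These sets decrease and lose at most one arm per round. Let $\sigma$ be the first $k\ge K$ with $|U_k|\le Q$, which is a stopping time. By $R_n\le w$ and (11), we have $U_n=\{j\}$. Hence $\sigma\le n$ and $j\in U_\sigma$.

Suppose $K<\sigma<\infty$, so that $|U_\sigma|=Q$. Let $i\in U_\sigma$ have count $t$ at time $\sigma$. If it is dismissed at a count $t+s$ with $0\le s\le M/H$, then $s\ge1$ and
$$\xi_i(t+s)-\xi_i(t)\le(x'-\mu_i)s-(\alpha-1)\sqrt s\le(11-\alpha)\sqrt s\le-4g\sqrt s.$$
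Here we used $x'-\mu_i\le10d\sqrt H$. Given $\mathcal F_\sigma$, these events are independent across the arms in $U_\sigma$. Since $M/H\le N$, Lemma 4 bounds the probability of each by $1/2$.

By Hoeffding's inequality, outside an event of probability $e^{-Q/8}\le e^{-4H}$, at least $Q/4$ arms in $U_\sigma$ need more than $M/H$ further pulls to be dismissed. All arms other than $j$ are dismissed at time $n$, so
$$n-\sigma\ge\Big(\frac Q4-1\Big)\frac MH\ge\frac{1600H}{\beta d^2}.$$
Lemma 2 now applies with $n'=\sigma$. Outside events of total probability $2e^{-4H}$, we conclude that
$$\sigma=K,\qquad\text{or}\qquad\mu_{k,j}\le y\ \text{ for some }k\in[\sigma,n].\tag{12}$$

**Step 3. A deviation within the candidate set.** For $i\in U_\sigma$, let $\theta_i=1$ if $\sigma=K$. Otherwise, let $\theta_i$ be the first count $t\ge T_{\sigma,i}$ with $\bar X_i(t)\le y$, which is finite because $\mu_i<y$. Define
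$$\Xi_i\triangleq\max_{\theta_i\le t\le N}\sqrt t\,(\bar X_i(t)-y)^+,$$
where an empty maximum is $0$.

By (12), $\theta_j\le m$, so $\sqrt m(x-y)\le\Xi_j$. If $y>d$, minimality of $y$ gives $y-d<x-w/\sqrt m$, and hence $\Xi_j\ge w-1$. If $y=d$, then $\sqrt m\,x\le1+\Xi_j$, which we insert in (9). In both cases,
$$\sqrt{\Xi_j^2+\|\xi_1\|^2}\ge w-1.\tag{13}$$

We now bound the conditional tail of $\Xi_i$ for $i\in U_\sigma$.

- On $\{K<\sigma<\infty\}$, condition on $\mathcal F_\sigma$ and $\xi_1$. Then $\xi(s)\triangleq\xi_i(\theta_i+s)-\xi_i(\theta_i)$ is a standard walk. Since $\bar X_i(\theta_i)\le y$ and $\mu_i\le y$, we have $\Xi_i\le\|\xi\|$.
- On $\{\sigma=K\}$, condition only on the set $U_K$ and on $\xi_1$. Then $X_{i,1}$ has law $\mathcal N(\mu_i,1)$ conditioned to exceed $x'-w$. By (10) and (F3), the process $t(\bar X_i(t)-y)$ is stochastically dominated by a standard walk conditioned to have a positive first step.

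In both cases, the conditional probability of $\{\Xi_i\ge u\}$ is at most $2\mathbb P(\|\xi\|\ge u)$ for every $u$. Sum over the at most $Q$ arms in $U_\sigma$, and then average over $\xi_1$. By Lemma 4, the probability that some $j\in U_\sigma$ satisfies (13) is at most
$$2Q\,e^{-(w-1-6g)^2/2}\le2Q\,e^{-(v+C_0g)^2/2}\le2Q\,\delta H^{-C_0^2/2}.$$

Finally, sum over the triples. By (8) and $e^{-H}\le\delta/16$, the probability that a bad time exists is at most
$$\frac\delta2+48H^2\big(2e^{-4H}+2Q\,\delta H^{-C_0^2/2}\big)\le\delta.\qquad∎$$

## Appendix E: Proof of Theorem 1

For each $k$ with $2^k\ge K$, apply Lemmas 1 and 3 with
$$N=2^k,\qquad\delta_k\triangleq\frac\delta{8k^2},\qquad v_k\triangleq\sqrt{2L(K,\delta_k)}.$$
Let $H_k$ and $g_k$ be the corresponding values of $H$ and $g$. By (1), $v_k\ge\sqrt{2\log(1/\delta_k)}$ and $Ke^{-v_k^2}\le\delta_k$.

Suppose that some $n\le2^k$ has $a_n^1\ne1$ and $Z_n\ge v_k+C'_\beta g_k$. Then either $R_n\le v_k$ or $Z_n+R_n\ge2v_k+16g_k$. By the two lemmas, such an $n$ exists with probability at most $2\delta_k$. Moreover, $\sum_k2\delta_k<\delta$.

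It remains to compare $v_k+C'_\beta g_k$ with (3). Let $2^{k-1}<n\le2^k$ and $h_n\triangleq\log(8n/\delta)>e$. Then $H_k\le3h_n$ and $k\le3h_n/2$. It follows that
$$g_k\le2\sqrt{\log h_n},\qquad v_k\le\sqrt{2L(K,\delta)}+\sqrt{2\log(8k^2)}\le\sqrt{2L(K,\delta)}+4\sqrt{\log h_n}.$$
With $C_\beta\triangleq4+2C'_\beta$, we obtain $\sqrt{2c_n}\ge v_k+C'_\beta g_k$, which proves the theorem. ∎

## Appendix F: Proof of Theorem 2

Let $\varphi$ and $\bar\Phi$ denote the standard Gaussian density and upper tail.

### F.1 Part 1

Take $\mu_1=0$ and $\mu_2=-1$. Then
$$\mathbb P\big(Z_K(2,1)>\sqrt{2c_K}\big)=\bar\Phi\big(\sqrt{2c_K}+1/\sqrt2\big)=e^{-(1+o(1))c}.$$
If the remaining means are sufficiently negative, the algorithm stops at time $K$ and outputs arm $2$ with at least half of this probability.

### F.2 Part 2

Let $z\triangleq\sqrt{2c}$, fix an integer $r\ge2$, and set
$$\eta\triangleq\frac1{2\sqrt r},\qquad b\triangleq(1-\eta)z,\qquad h\triangleq(1+\eta)z,\qquad q\triangleq\frac{h\sqrt r+2z}{r-1}.$$
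Inequalities below hold sufficiently far along the sequence of problems.

Call $j\ne1$ a *sleeper* if $X_{j,1}\in[-b-1,-b]$, and call a sleeper *dormant* while its count is $1$. Each suboptimal arm is a sleeper independently, with probability at least $\varphi(b-2)$. Let $S\triangleq K\varphi(b-2)/2$. Since $c\le(1-\epsilon)\log K$, we have $S\ge K^\epsilon/6$. By Chebyshev's inequality, there are at least $S$ sleepers with probability $1-o(1)$.

Let $\mathcal G_n\supseteq\mathcal G$ be the event that $|\bar X_1(t)|<\Delta/2$ for all $t\le T_{n,1}$. On $\mathcal G_n$, a dormant sleeper $j$ is not the leader, and
$$Z_n(1,j)\le b+1+\Delta/2\le(1-\eta/2)z.\tag{14}$$
In particular, it prevents a correct stop at any such time $n\le K^2$.

**Step 1. Many sleepers challenge the best arm.** Call a time $n\le K^2/2$ *promising* if $\mathcal G_n$ holds, $a_n^1=1$, $T_{n,1}\ge z$, and the challenger is a dormant sleeper. This event is $\mathcal F_n$-measurable.

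By Lemma 6 and (14), on $\mathcal G$ and outside an event of probability $o(1)$, every sleeper is a dormant challenger at some time before $K^2/2$. Such a time can fail to be promising in two ways.

First, arm $1$ may lead with count less than $z$. By Lemma 5, the expected number of these times is $O(z)=o(S)$.

Second, the leader may be an arm $a\ne1$, with count $m$ and sample mean $x>-\Delta/2$. The challenger $j$ satisfies $Z_n(a,j)\le Z_n(a,1)$, so
$$\frac{x+b}{\sqrt{1+1/m}}\le(x+\Delta/2)\sqrt m.$$
Rearranging gives $b-\Delta/2\le(x+\Delta/2)(\sqrt{m+1}-1)\le(x+\Delta/2)\sqrt m$. Therefore
$$\xi_a(m)/\sqrt m\ge(x+\Delta)\sqrt m\ge b+\sqrt m-1.$$
The expected number of pairs $(a,m)$ with $\xi_a(m)/\sqrt m\ge b+\sqrt m-1$ is at most
$$K\sum_{m\ge1}e^{-(b+\sqrt m-1)^2/2}=O(Ke^{-b^2/2})=o(S).$$
By Lemma 5, the expected number of times of the second kind is also $o(S)$.

Thus there are at least $S/2$ promising times with probability at least $p_\Delta-o(1)$. Let $n_1$ be the first promising time, and let $n_{k+1}$ be the first promising time that is at least $n_k+r$. These times are infinite if they do not exist. For $J\triangleq\lfloor S/(2r)\rfloor$,
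$$\mathbb P(n_J<\infty)\ge p_\Delta-o(1).\tag{15}$$

**Step 2. The rise of a sleeper.** Let $n$ be promising, with challenger $j$. Call $n$ *successful* if arm $j$ is pulled in each of the next $r-1$ rounds and each of these rewards is at least $q$.

During such a run, the other arms are unchanged. While arm $j$ is below arm $1$ and has count $t$, their statistic equals
$$\frac{t\mu_{n,1}-t\bar X_j(t)}{\sqrt{t+t^2/T_{n,1}}}.$$
This decreases with every pull, because $q>\Delta/2>\mu_{n,1}$. So arm $j$ remains the challenger until it becomes the leader, and it then remains the leader. Given $\mathcal F_n$, the probability of success is therefore at least
$$p\triangleq\big(\beta_0\,\bar\Phi(q+2\Delta)\big)^{r-1}=\exp\big(-(r-1)q^2/2-o(c)\big).$$

**Step 3. Success causes an error.** After a success, at time $n'\triangleq n+r-1\le K^2$,
$$\bar X_j(r)\ge\frac{h\sqrt r+2z-b-1}r\ge\mu_{n,1}+\frac h{\sqrt r}.$$
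Hence $Z_{n'}(j,1)\ge h/\sqrt{1+r/z}=(1+\eta-o(1))z$.

Now let $i\notin\{1,j\}$ have count $t$. Since $j$ was the challenger at time $n$,
$$Z_n(1,i)\ge Z_n(1,j)\ge b'\triangleq\frac{b-\Delta/2}{\sqrt{1+1/z}}=b-o(z).$$
Thus $\mu_{n,1}-\mu_{n,i}\ge b'/\sqrt t$, and
$$Z_{n'}(j,i)\ge\frac{h\sqrt t+b'\sqrt r}{\sqrt{t+r}}\ge\min\Big\{h,\ \frac{h+b'\sqrt r}{\sqrt{r+1}}\Big\}.$$
The last inequality follows from concavity of $h\cos\theta+b'\sin\theta$ on $[0,\arctan\sqrt r]$.

We have $h+b\sqrt r\ge(\sqrt r+\frac12)z$ and $\sqrt r+\frac12>\sqrt{r+1}$. Consequently, $Z_{n'}\ge(1+\gamma)z$ for some $\gamma>0$ depending only on $r$. The stopping condition thus holds at time $n'$ with leader $j$. By (14) and Step 2, no correct stop occurs earlier. So the output is wrong.

**Step 4. Combining the attempts.** Let $E$ be the event that one of $n_1,\dots,n_J$ is finite and successful. The outcomes at $n_1,\dots,n_{k-1}$ are known by time $n_k$. Decomposing according to the first success gives
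$$\mathbb P(E)\ge Jp\,\big(\mathbb P(n_J<\infty)-\mathbb P(E)\big).$$
By (15), $\mathbb P(E)\ge(p_\Delta-o(1))\,Jp/(1+Jp)$. Finally,
$$Jp=Ke^{-(\kappa_r+o(1))c},\qquad\text{where }\kappa_r\triangleq(1-\eta)^2+\frac{(\sqrt r+5/2)^2}{r-1}.$$
Since $\kappa_r\to2$ as $r\to\infty$, choosing $r$ with $\kappa_r<2+\epsilon$ proves part 2.

### F.3 Part 3

By passing to subsequences, it suffices to consider two cases. If $K\le1/\delta$, then $L\triangleq L(K,\delta)=\log(1/\delta)$. Part 1 gives an error probability of at least $\delta^{1-\epsilon+o(1)}>\delta$.

If $K>1/\delta$, then $L=\frac12\log(K/\delta)\le\log K$. Apply part 2 with $\Delta=c^{1/4}$. Here $u\ge Ke^{-(2-\epsilon)L}=\delta e^{\epsilon L}$, and $L\to\infty$. Since $\delta\le1/2$, the error probability is at least
$$(1-o(1))\frac{\delta}{e^{-\epsilon L}+\delta}\ge(2-o(1))\,\delta>\delta.\qquad∎$$

## References

[1] A. Mukherjee and A. Tajer, "SPRT-based efficient best arm identification in stochastic bandits," arXiv:2207.11158, 2022.

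[2] A. Garivier and E. Kaufmann, "Optimal best arm identification with fixed confidence," in *Proc. COLT*, 2016.

[3] D. Russo, "Simple Bayesian algorithms for best arm identification," in *Proc. COLT*, 2016.

[4] X. Shang, R. de Heide, P. Ménard, E. Kaufmann, and M. Valko, "Fixed-confidence guarantees for Bayesian best-arm identification," in *Proc. AISTATS*, 2020.

[5] M. Jourdan, R. Degenne, D. Baudry, R. de Heide, and E. Kaufmann, "Top two algorithms revisited," in *Proc. NeurIPS*, 2022.

[6] E. Kaufmann and W. M. Koolen, "Mixture martingales revisited with applications to sequential tests and confidence intervals," *Journal of Machine Learning Research*, vol. 22, 2021.

[7] R. de Heide, "Where does the union bound go? Best-arm identification and strong FWER control," arXiv:2608.19903, 2026.

[8] R. Degenne, W. M. Koolen, and P. Ménard, "Non-asymptotic pure exploration by solving games," in *Proc. NeurIPS*, 2019.

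[9] S. Gutmann and Z. Maymin, "Is the selected population the best?" *Annals of Statistics*, vol. 15, pp. 456–461, 1987.

[10] K. Hung and W. Fithian, "Rank verification for exponential families," *Annals of Statistics*, vol. 47, pp. 758–782, 2019.

[11] J. Goldwasser, W. Fithian, and G. Hooker, "Gaussian rank verification," arXiv:2501.14142, 2025.

[12] A. Sood, "Powerful rank verification for multivariate Gaussian data with any covariance structure," arXiv:2503.01065, 2025.

[13] K. Jamieson, M. Malloy, R. Nowak, and S. Bubeck, "lil' UCB: An optimal exploration algorithm for multi-armed bandits," in *Proc. COLT*, 2014.

[14] Z. Li, W. Fan, and L. J. Hong, "The (surprising) sample optimality of greedy procedures for large-scale ranking and selection," *Management Science*, 2025.

[15] M. Simchowitz, K. Jamieson, and B. Recht, "The simulator: Understanding adaptive sampling in the moderate-confidence regime," in *Proc. COLT*, 2017.

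[16] P. M. Aronow, N. Kallus, and P. Lopatto, "A positive resolution of the gap-entropy conjecture," arXiv:2609.10529, 2026.

[17] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities: A Nonasymptotic Theory of Independence*, Oxford University Press, 2013.
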